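# Graph Resistance and Learning Mixtures from Anonymous Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population consists of $r$ types of customers, each comparing items according to its own Bradley-Terry-Luce (BTL) model. Every edge of a comparison graph receives $k$ votes, each from a different anonymous customer. Neither the types nor their proportions are known. For $r=1$, Hendrickx, Olshevsky and Saligrama showed that the estimation error scales with the square root of the graph resistance. We prove the same law for every fixed $r$, with a matching lower bound, on every graph whose edges have effective resistance at most $c/\log^6 n$. The proportions must be distinct, and the qualities are arbitrary up to a small random perturbation. The main step is a global statement: the map from the parameters of the mixture to its win probabilities is bi-Lipschitz for the Laplacian norm, with constants independent of the graph. In particular, on an expander, $O(n\log^6 n+n/\epsilon^2)$ anonymous votes determine the preferences of every type to root-mean-square error $\epsilon$.

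## 1. Introduction

Hendrickx, Olshevsky and Saligrama (2019) asked how the accuracy of learning from pairwise comparisons depends on which pairs are compared. They found that the answer is the electrical resistance of the comparison graph. Their model gives all customers the same qualities and treats disagreement as noise. When groups of customers disagree systematically, the standard model is instead a mixture of BTL models.

The mixture appears to destroy the connection with circuits. With one type, each edge measures a difference of log-qualities, and these differences can be combined as voltages are. With $r$ types, an edge yields one number that depends nonlinearly on $r$ unknown differences, and it determines none of them. A sparse graph may contain no small subgraph from which the types can be separated.

We show that the connection survives, and that resistance enters twice. *Small resistance across the edges makes it possible to separate the types. The resistance between two items then determines how accurately every type's preference between them can be learned.* Up to a constant factor, anonymous votes are as useful as votes from a homogeneous population.

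### 1.1. Formal problem statement

Let $G=(V,E)$ be a connected simple graph with $n$ vertices and $m$ edges. There are $r\ge2$ types, with proportions $0<\pi_1<\dots<\pi_r$ summing to one. Type $a$ assigns item $i$ a quality $w_i^a\in[1,b]$. Each edge $(i,j)$ is compared $k$ times. All comparisons are independent, and $i$ wins with probability

$$p_{ij}(\pi,w)=\sum_{a=1}^r\pi_a\frac{w_i^a}{w_i^a+w_j^a}.$$

We observe only the fraction $F_{ij}$ of comparisons won by $i$. Each $w^a$ matters only up to scale, so we measure the error of a candidate $w'$ by

$$d_{ij}(w')^2=\sum_{a=1}^r\left(\log\frac{w_i'^a}{w_j'^a}-\log\frac{w_i^a}{w_j^a}\right)^2,$$

and by the average $\mathrm{Err}(w')$ of $d_{ij}(w')^2$ over all pairs of distinct items.

Place a unit resistor on each edge. Let $\Omega_{ij}$ be the effective resistance between $i$ and $j$, let $\Omega_{\rm avg}$ be its average over pairs, and let $\Omega_E$ be its maximum over *edges*. Let $L$ be the Laplacian and $\lambda_2$ its smallest positive eigenvalue.

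**Assumption 1.** The vectors $z_i=(\log w_i^1,\dots,\log w_i^r)\in[0,\log b]^r$ are independent, and each has a density bounded by $K$.

The densities are unknown, may differ between items, and may depend on $G$. For example, an adversary may choose all the log-qualities, after which each is perturbed by independent uniform noise of a small fixed width.

**Assumption 2.** $\Omega_E\le c_0/\log^6n$, for a sufficiently small constant $c_0$.

This places no bound on the spectral gap, the ratio of degrees, or the resistance between distant items. Throughout, constants depend only on $(r,\pi,b,K)$, and never on $G$, $n$ or $k$. Section B shows that neither assumption can be dropped, that the proportions must be distinct, and that in Theorem 1 the exponent 6 cannot be lowered below 1.

### 1.2. Literature Review

For one type, Negahban, Oh and Shah (2016) and Shah et al. (2016) bounded the error using the spectrum of the comparison graph. Hendrickx et al. (2019, 2020) identified resistance as the governing quantity for large $k$. Chen (2023) proved resistance bounds for individual pairs under maximum likelihood. Han, Luo and Xu (2026) and Yang and Ma (2026) give further guarantees on general graphs. All of these works concern a single BTL model.

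Guarantees for mixtures have generally required richer data. Oh and Shah (2014) and Wu et al. (2015) use several comparisons known to come from one customer. Zhao, Piech and Xia (2016) use rankings, and Chierichetti, Kumar and Tomkins (2018) use choices among triples as well as pairs. Aiyer and Shao (2026) study how many repeated comparisons are needed to rank by average utility under heterogeneity.

For anonymous pairs, the closest work is by Zhang, Zhang, Loh and Liang (2022). They prove that two types are generically identifiable from the exact probabilities on a complete graph with at least five vertices. That result is qualitative. We know of no earlier error bound for anonymous mixtures that captures the dependence on the graph.

Several of our tools are borrowed. Lemma 4 combines the small-ball method (Mendelson, 2015) with covering arguments from sparsification and compressed sensing (Rudelson and Vershynin, 2008; Jambulapati et al., 2024). The interpretation of edge resistances as leverage scores is that of Spielman and Srivastava (2011). The determinant potential in Lemma 5 is familiar from row sampling (Cohen, Musco and Pachocki, 2016).

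### 1.3. Our approach

Let $\Theta$ be the set of $(\pi',w')$ such that $\pi'$ is a probability vector with $\pi'_1\le\dots\le\pi'_r$, and $b^{-2}\le w_i'^a/w_j'^a\le b^2$ for every edge and type. We use the least-squares estimator

$$(\widehat\pi,\widehat W)\in\arg\min_{(\pi',w')\in\Theta}\ \sum_{(i,j)\in E}\big(F_{ij}-p_{ij}(\pi',w')\big)^2.\tag{1}$$

We must show that no distant parameter fits the true probabilities well. If each edge carried its own randomness, a union bound over competitors would be natural. Here the randomness sits on the $n$ vertices. A competitor has as many degrees of freedom as the truth, and can be chosen after seeing it.

We address this by grouping edges into families of stars with many centers and few leaves. After minimizing over the competitor's values at the centers, only its values at the leaves remain. The true qualities of the centers are still independent, and now far outnumber those values. The edges that cannot be grouped this way form a sparse graph. There, Assumption 2 ensures that no single vertex has much influence.

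### 1.4. Our contribution

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-n^{-10}$ over the qualities. Simultaneously for all $(\pi',w')\in\Theta$,*

$$c\,\mathcal E\ \le\sum_{(i,j)\in E}\big(p_{ij}(\pi',w')-p_{ij}(\pi,w)\big)^2\le\ C\,\mathcal E,\tag{2}$$

*where*

$$\mathcal E=\sum_{(i,j)\in E}d_{ij}(w')^2+m\,|\pi'-\pi|^2 .$$

Thus the mixture has, globally and up to constants, the geometry of $r$ separate electrical networks. This gives the resistance law.

**Theorem 2.** *Fix qualities for which the conclusion of Theorem 1 holds.*

*(a) For every $k\ge1$, with probability at least $1-e^{-n}$,*

$$\mathrm{Err}(\widehat W)\le\frac{C}{k\lambda_2},\qquad|\widehat\pi-\pi|^2\le\frac{Cn}{km}.$$

*(b) Let $\delta\in(0,1)$ and $k\ge Cn\Omega_E$. With probability at least $1-\delta-n^{-9}$,*

$$\mathrm{Err}(\widehat W)\le C\,\frac{\Omega_{\rm avg}}{k}\left(\log\frac2\delta+\frac{n\Omega_E\log n}{k}\right),$$

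*and moreover*

$$d_{ij}(\widehat W)^2\le C\,\frac{\Omega_{ij}\log n}{k}\ \text{ for all }i,j,\qquad|\widehat\pi-\pi|^2\le\frac{C\log n}{km}.$$

The lower bound holds in the same random model, even for an estimator that knows $\pi$ and the densities.

**Theorem 3.** *Let $G$ be any connected graph and let Assumption 1 hold. There is $k_0$, depending on $G$ and the densities, such that for $k\ge k_0$ every estimator satisfies*

$$P\left(d_{ij}(\widehat W)^2\ge\frac{\Omega_{ij}}{4k}\right)\ge\frac14\ \text{ for all }i\ne j,\qquad P\left(\mathrm{Err}(\widehat W)\ge\frac{\Omega_{\rm avg}}{32k}\right)\ge\frac17 .$$

*If the densities are $C^1$ on $\mathbb R^r$ with Fisher information matrices at most $I_0\,\mathrm{Id}$, one may take $k_0=4I_0/\lambda_2$.*

These results are statistical. Problem (1) is not convex, and we do not claim that it can be solved in polynomial time. Our constants come from a compactness argument and are not explicit.

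### 1.5. Comparison to previous work

The first bound in Theorem 2(b) has the same form as the single-type bound of Hendrickx et al. (2019). It also controls their error measure. If in addition $k\ge C\log n\cdot\max_{i,j}\Omega_{ij}$, then every $d_{ij}(\widehat W)\le1$, which implies $\sin^2(\widehat W^a,w^a)\le C\,\mathrm{Err}(\widehat W)$ for each type.

Table 1 lists graphs satisfying Assumption 2. On the last three, resistance is much smaller than the spectral bound.

**Table 1.** Orders of magnitude for $C\log^6n\le d\le\sqrt n$. The optimal squared error for large $k$ is $\Omega_{\rm avg}/k$.

| Graph | $\Omega_E$ | $1/\lambda_2$ | $\Omega_{\rm avg}$ |
|---|---|---|---|
| Complete | $1/n$ | $1/n$ | $1/n$ |
| Expander of degree $d$ | $1/d$ | $1/d$ | $1/d$ |
| Circle, $d$ nearest neighbors | $1/d$ | $n^2/d^3$ | $1/d+n/d^3$ |
| 2D torus, $d$ nearest neighbors | $1/d$ | $n/d^2$ | $1/d$ |
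| Two equal cliques joined by $d$ disjoint edges | $1/d$ | $n/d$ | $1/d$ |

On expanders, Theorem 2(a) gives the resistance rate with no transition period. Taking $d$ of order $\log^6n$ shows that $O(n\log^6n+n/\epsilon^2)$ votes suffice for $\mathrm{Err}\le\epsilon^2$, with one vote per customer.

### 1.6. Notation

Write $\beta=\log b$, $\sigma(t)=1/(1+e^{-t})$ and $\kappa_\pi(x)=\sum_a\pi_a\sigma(x_a)$, so that $p_{ij}=\kappa_\pi(z_i-z_j)$. Let $\Lambda$ be the set of $\nu$ for which $\pi+\nu$ is a nondecreasing probability vector. Define

$$\Delta(x;u,\nu)=\kappa_{\pi+\nu}(x+u)-\kappa_\pi(x).$$

For $\nu\in\Lambda$, its derivatives of order at most three are uniformly bounded.

We describe a competitor by $\theta=(h,\nu)$, where $\nu=\pi'-\pi$ and $h_i=z'_i-z_i$. After rescaling $w'$, the vector $\theta$ lies in the space $\mathcal S=\{\sum_ih_i=0,\ \sum_a\nu_a=0\}$, and in the non-random subset

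$$\mathcal V=\{\theta\in\mathcal S:\ \nu\in\Lambda,\ \ \|h_i-h_j\|_\infty\le3\beta\text{ for all }(i,j)\in E\}.$$

For $e=(i,j)$ put

$$\theta_e=(h_i-h_j,\nu),\qquad \Delta_e(\theta)=\Delta(z_i-z_j;h_i-h_j,\nu).$$

Reversing $e$ only changes the sign of $\Delta_e$. We give $\mathcal S$ the norm $\|\theta\|^2=\sum_e|\theta_e|^2$, which equals $\mathcal E$.

Foster's identity $\sum_{e}\Omega_e=n-1$ gives $\Omega_E\ge\max(1/m,2/n)$. By choosing $c_0$ small, we may therefore assume that $n$ exceeds any given constant. The variational definition of resistance gives

$$|h_i-h_j|^2\le\Omega_{ij}\|\theta\|^2,\qquad|\theta_e|^2\le\Omega_E\|\theta\|^2,\qquad\sum_i|h_i|^2+|\nu|^2\le n^2\|\theta\|^2.\tag{3}$$

## 2. Proof of the global stability bound (Theorem 1)

The upper bound in (2) holds because $\Delta$ is Lipschitz. For the lower bound, we start with a single item compared against $N=2r+1$ others. For $y=(y_1,\dots,y_N)\in(\mathbb R^r)^N$, define $\Psi_{\pi,y}:\mathbb R^r\to\mathbb R^N$ by

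$$\Psi_{\pi,y}(x)=\big(\kappa_\pi(x-y_j)\big)_{j}=\sum_a\Gamma_a(x_a),\qquad\Gamma_a(t)=\pi_a\big(\sigma(t-y_{ja})\big)_{j}.$$

Call $y$ *good* if:

1. for each $a$, the numbers $y_{1a},\dots,y_{Na}$ are distinct;
2. the $2r$ vectors $\Gamma_a'(x_a),\Gamma_a''(x_a)$ are linearly independent for some $x$, and hence, by analyticity, for almost every $x$;
3. $\Psi_{\pi,y}$ is injective, and its derivative is injective everywhere.

All our equations are rational in the exponentials of the coordinates. We use two standard facts about semialgebraic sets (Bochnak, Coste and Roy, 1998). Dimension can be bounded fiber by fiber. Also, a semialgebraic relation whose domain has positive measure admits an analytic selection on some open box.

**Lemma 1.** *Almost every $y$ is good.*

*Proof.* The first condition is clear. The $2r$ functions $t\mapsto\sigma'(-t_a)$ and $t\mapsto\sigma''(-t_a)$ on $\mathbb R^r$ are linearly independent: send all coordinates but one to infinity, and note that $\sigma''/\sigma'$ is not constant. So at $x=0$ a $2r\times2r$ minor is a nonzero analytic function of $y$. This gives the second condition.

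For $x\ne x'$, the same limit shows that $t\mapsto\kappa_\pi(x-t)-\kappa_\pi(x'-t)$ is not identically zero. Its zero set thus has dimension at most $r-1$. The triples $(x,x',y)$ violating injectivity therefore form a set of dimension at most $2r+N(r-1)<Nr$, whose projection to $y$ has measure zero. The same count applies to $u\cdot\nabla\kappa_\pi(x-t)$ with $u\neq0$. ∎

The next lemma says that any piece of the surface $\Psi_{\pi,y}(\mathbb R^r)$ determines $\pi$, and determines $y$ up to translation. This holds both exactly and to first order.

**Lemma 2.** *Let $y$ be good.*

*(a) Let $\tilde\pi$ be a nondecreasing probability vector and let $\tilde y\in(\mathbb R^r)^N$. Suppose that $\Psi_{\pi,y}(x)\in\Psi_{\tilde\pi,\tilde y}(\mathbb R^r)$ for a set of $x$ of positive measure. Then $\tilde\pi=\pi$, and $\tilde y_j-y_j$ does not depend on $j$.*

*(b) Let $\nu,v_1,\dots,v_N\in\mathbb R^r$. Suppose that for a set of $x$ of positive measure there is $u=u(x)$ with*

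$$\sum_a\big[\nu_a\sigma(x_a-y_{ja})+\pi_a\sigma'(x_a-y_{ja})(u_a-v_{ja})\big]=0,\qquad j=1,\dots,N.\tag{4}$$

*Then $\nu=0$ and $v_1=\dots=v_N$.*

*Proof.* (a) On some open box, where we may assume the second condition holds everywhere, there is an analytic $\varphi$ with

$$\sum_a\Gamma_a(x_a)=\sum_a\tilde\Gamma_a(\varphi_a(x)).$$

Differentiating once shows that $D\varphi$ is invertible, and that the $\Gamma_a'$ and the $\tilde\Gamma_a'$ span the same space $T$. Differentiating twice gives

$$\mathbf 1_{l=l'}\,\Gamma_l''\equiv\sum_a(\partial_l\varphi_a)(\partial_{l'}\varphi_a)\,\tilde\Gamma_a''\pmod T.$$

The cases $l=l'$ show that the $r$ vectors $\tilde\Gamma_a''$ are independent modulo $T$. The cases $l\ne l'$ then give $(\partial_l\varphi_a)(\partial_{l'}\varphi_a)=0$. After shrinking the box and relabeling the competitor's types, $\varphi_a$ depends only on $x_a$. Hence each $\Gamma_a(t)-\tilde\Gamma_a(\varphi_a(t))$ is constant.

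Fix $a$ and put $X=e^t$, $\tilde X=e^{\varphi_a(t)}$, $Y_j=e^{y_{ja}}$ and $\tilde Y_j=e^{\tilde y_{ja}}$. For each $j$,

$$\frac{\pi_aX}{X+Y_j}-\frac{\tilde\pi_a\tilde X}{\tilde X+\tilde Y_j}$$

is constant. It follows that $\tilde\pi_a>0$ and $\tilde X=(\alpha_1X+\alpha_2)/(\alpha_3X+\alpha_4)$, with $\alpha:=\alpha_1\alpha_4-\alpha_2\alpha_3\ne0$. Differentiating in $X$,

$$\frac{\pi_aY_j}{(X+Y_j)^2}=\frac{\tilde\pi_a\,\alpha\,\tilde Y_j}{\big((\alpha_1+\alpha_3\tilde Y_j)X+\alpha_2+\alpha_4\tilde Y_j\big)^2}.$$

Comparing the poles gives $\tilde Y_j=(\alpha_1Y_j-\alpha_2)/(\alpha_4-\alpha_3Y_j)$. Comparing their coefficients then gives

$$\pi_a\,\alpha\,Y_j=\tilde\pi_a(\alpha_1Y_j-\alpha_2)(\alpha_4-\alpha_3Y_j).$$

This holds at three or more distinct values $Y_j$, so it is a polynomial identity. In particular $\alpha_1\alpha_3=\alpha_2\alpha_4=0$. If $\alpha_1=\alpha_4=0$, then $\tilde\pi_a=-\pi_a$, which is impossible. Otherwise $\alpha_2=\alpha_3=0$, so $\tilde\pi_a=\pi_a$ and $\tilde Y_j/Y_j$ is constant. Since $\pi$ is strictly increasing and $\tilde\pi$ was nondecreasing, the relabeling was the identity.

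(b) Again take $u$ analytic on a box where the second condition holds. Equation (4) has the form

$$\sum_a\big[B_a(x_a)+u_a(x)\Gamma_a'(x_a)\big]=0$$

for vector functions $B_a$ of one variable. Applying $\partial_l\partial_{l'}$ with $l\ne l'$ gives

$$\sum_a(\partial_l\partial_{l'}u_a)\Gamma_a'+(\partial_{l'}u_l)\Gamma_l''+(\partial_lu_{l'})\Gamma_{l'}''=0.$$

So $u_a$ depends only on $x_a$, and each bracket in (4) is constant. Fix $a$, call this constant $\gamma_j$, and divide by $\sigma'=XY_j/(X+Y_j)^2$:

$$\pi_au_a=\pi_av_{ja}+2\gamma_j-\nu_a+\frac{\gamma_j-\nu_a}{Y_j}\,X+\frac{\gamma_jY_j}{X}.$$

The left side does not depend on $j$. Hence neither do $A_1=(\gamma_j-\nu_a)/Y_j$ and $A_2=\gamma_jY_j$. Then $A_1Y_j^2+\nu_aY_j-A_2=0$ for all $j$, which forces $A_1=A_2=\nu_a=0$. Thus $\gamma_j=0$ and $v_{ja}=u_a$ for all $j$. ∎

Compactness makes this quantitative. Let $\mathcal U=[-6\beta,6\beta]^r$. By Lemma 1, we can fix a compact set $\mathcal Y$ of good tuples whose complement in $[0,\beta]^{rN}$ has measure at most $1/(4K^N)$. The log-qualities of any $N$ distinct items then form a tuple in $\mathcal Y$ with probability at least $3/4$.

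**Lemma 3.** *There is $c>0$ with the following properties. Let $Z$ have density at most $K$ on $[0,\beta]^r$. Let $y\in\mathcal Y$, $x,y_0\in[0,\beta]^r$, $\nu\in\Lambda$, $u\in2\mathcal U$ and $v_0,\dots,v_N\in\mathcal U$. Then*

$$\sum_{j=1}^N\Delta(x-y_j;u,0)^2\ge c|u|^2,\tag{5}$$

$$\mathbb E\min_{u'\in\mathcal U}\sum_{j=0}^N\Delta(Z-y_j;u'-v_j,\nu)^2\ge c\Big(\sum_{j=0}^N|v_j-v_1|^2+|\nu|^2\Big),\tag{6}$$

$$\mathbb E\,\Delta(Z-y_0;u,\nu)^2\ge c\big(|u|^2+|\nu|^2\big).\tag{7}$$

*Proof.* If (5) failed, a convergent sequence of counterexamples would contradict the injectivity of $\Psi_{\pi,y}$ (if $u$ has a nonzero limit) or of its derivative (if $u\to0$).

Suppose (6) fails. Take a sequence of counterexamples along which the left side is $o(\rho^2)$, where $\rho^2>0$ is the bracket on the right. Subtracting $v_1$ from $u'$ and from every $v_j$, we may assume that $v_1=0$ and $u'\in2\mathcal U$. Pass to a subsequence along which $y_0,y,v,\nu$ and $(v,\nu)/\rho$ converge.

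By Markov's inequality, each counterexample gives a set of values of $Z$, of measure at least $1/(2K)$, on which the minimum is uniformly $o(\rho^2)$. Let $S$ consist of the points lying in infinitely many of these sets. Since all the sets lie in one bounded box, $S$ has measure at least $1/(2K)$.

First suppose that $\rho$ has a positive limit. For the limiting parameters and each $x\in S$, there is $u'$ with $\Delta(x-y_j;u'-v_j,\nu)=0$ for $j=0,\dots,N$. Lemma 2(a) gives $\nu=0$ and $v_1=\dots=v_N=0$, and injectivity gives $u'=0$. The equation for $j=0$ now says that $\kappa_\pi(x-y_0-v_0)=\kappa_\pi(x-y_0)$ on $S$, and hence everywhere. So $v_0=0$, a contradiction.

Now suppose that $\rho\to0$, and let $(\dot v,\dot\nu)\neq0$ be the limit of $(v,\nu)/\rho$. Fix $x\in S$ and follow the subsequence of sets containing it. By (5) and the Lipschitz property, the minimizers satisfy $|u'|=O(\rho)$. A limit point $\dot u$ of $u'/\rho$ satisfies (4) with $(\dot v,\dot\nu)$, for $j=0,\dots,N$. Lemma 2(b) gives $\dot\nu=0$ and $\dot v_1=\dots=\dot v_N=0$, and then $\dot u=0$. Finally $\dot v_0\cdot\nabla\kappa_\pi(x-y_0)=0$ on $S$, so $\dot v_0=0$. This is again a contradiction.

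If (7) fails, the same argument produces a nonzero $(u,\nu)$ satisfying one of

$$\kappa_{\pi+\nu}(x+u)=\kappa_\pi(x),\qquad\sum_a\big[\nu_a\sigma(x_a)+\pi_au_a\sigma'(x_a)\big]=0$$

on a set of positive measure, and hence for all $x$. Send every coordinate except $x_a$ to $-\infty$. Letting $x_a\to+\infty$ gives $\nu_a=0$, and then $u_a=0$. ∎

We next need to pass from bounds in expectation to bounds that hold for all competitors at once. We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For a seminorm $|\cdot|_*$ on a Euclidean space and a standard Gaussian vector $g$, it states that the Euclidean ball of radius $\rho$ can be covered by $\exp\big(C\rho^2(\mathbb E|g|_*)^2/t^2\big)$ sets of $|\cdot|_*$-diameter at most $t$.

**Lemma 4.** *Let $\mathcal T$ be a subset of the ball of radius $n^5$ in a Euclidean space with norm $\|\cdot\|_0$. Let $Q_1,\dots,Q_M$, with $M\le n$, be positive semidefinite quadratic forms, each of trace at most $\eta\le1$. Let $\Phi_1,\dots,\Phi_M$ be independent nonnegative random functions on $\mathcal T$ satisfying*

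$$|\Phi_i(\theta)-\Phi_i(\theta')|^2\le C_1Q_i(\theta-\theta'),\qquad\Phi_i(\theta)^2\le C_1Q_i(\theta),\qquad\mathbb E\,\Phi_i(\theta)^2\ge c_1Q_i(\theta).$$

*Then with probability at least $1-n^{-20}$, for all $\theta\in\mathcal T$,*

$$\sum_i\Phi_i(\theta)^2\ge c_2\sum_iQ_i(\theta)-C_2\,\eta\log^2n\,\|\theta\|_0^2-n^{-30},$$

*where $c_2,C_2$ depend only on $c_1,C_1$.*

*Proof.* The last two hypotheses give $c_3\in(0,1)$ such that $P\big(\Phi_i(\theta)\ge c_3Q_i(\theta)^{1/2}\big)\ge c_3$. Let $|\theta|_*=\max_iQ_i(\theta)^{1/2}$, so that $|\theta|_*\le\sqrt\eta\,\|\theta\|_0$. Each $Q_i(g)^{1/2}$ has mean at most $\sqrt\eta$ and is $\sqrt\eta$-Lipschitz in $g$. Therefore $\mathbb E|g|_*\le C\sqrt{\eta\log n}$.

Consider the $O(\log^2n)$ pairs $(\rho,t)$ of powers of two with $\rho\le2n^5$ and $n^{-20}\le t\le\sqrt\eta\,\rho$. For each pair, the part of $\mathcal T$ in the ball of radius $\rho$ has a net inside $\mathcal T$ with $|\cdot|_*$-accuracy $\epsilon t$ and size at most $\exp(C\rho^2\eta\log n/t^2)$. Here $\epsilon=\min\{1/2,\,c_3/(4\sqrt{C_1})\}$.

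A sum of independent Bernoulli variables with total mean $\mu$ is below $\mu/2-\tau$ with probability at most $e^{-\tau}$. Take $\tau=C'\rho^2\eta\log n/t^2$, which is at least $C'\log n$. For $C'$ large, a union bound shows that with probability $1-n^{-20}$, every net point $\theta'$ of every pair satisfies

$$\#\{i:\Phi_i(\theta')\ge c_3t/2\}\ge\frac{c_3}2\,\#\{i:Q_i(\theta')\ge t^2/4\}-\tau .$$

Given $\theta\in\mathcal T\setminus\{0\}$, choose $\rho$ with $\rho/2<\|\theta\|_0\le\rho$. Comparing $\theta$ with its net point gives, for each admissible $t$,

$$\#\{i:\Phi_i(\theta)\ge c_3t/4\}\ge\frac{c_3}2\,\#\{i:Q_i(\theta)\ge t^2\}-\tau .$$

Multiply by $t^2$ and sum over the $O(\log n)$ values of $t$. The left side is at most $C\sum_i\Phi_i(\theta)^2$. If $Q_i(\theta)\ge4n^{-40}$, some admissible $t$ has $Q_i(\theta)/4\le t^2\le Q_i(\theta)$. So the right side is at least

$$\frac{c_3}8\Big(\sum_iQ_i(\theta)-4n^{-39}\Big)-C\rho^2\eta\log^2n.\qquad∎$$

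We now decompose the graph. Fix an integer $s\ge1$ and $\eta\in(0,1]$. A *bundle* is a nonempty family of stars in $G$, each with $s$ edges, whose centers are distinct and are not leaves of any star in the family. For the star with center $i$ and leaf set $A_i$, put

$$\bar h_i=\frac1s\sum_{j\in A_i}h_j,\qquad Q_i(\theta)=\sum_{j\in A_i}|h_j-\bar h_i|^2+s|\nu|^2 .$$

Note that $Q_i$ does not involve $h_i$. A bundle $\mathcal B$ defines a Euclidean norm on $\mathbb R^{rn}\times\mathbb R^r$ by

$$\|\theta\|_{\mathcal B}^2=\sum_{i\in\mathcal B}Q_i(\theta)+n^{-6}\Big(\sum_{j\in V}|h_j|^2+|\nu|^2\Big).$$

Call $\mathcal B$ *balanced* if each of its forms $Q_i$ has trace at most $\eta$ with respect to this norm.

**Lemma 5.** *The edges of any simple graph can be partitioned into balanced bundles and a remainder. The remainder has an orientation in which every out-degree is at most $D=600\,rs\log n/\eta$.*

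*Proof.* Remove balanced bundles for as long as possible. It suffices to show that what remains has no subgraph of minimum degree greater than $D$. We can then repeatedly delete a vertex of degree at most $D$, orienting its edges outward.

Suppose such a subgraph exists. Put each of its vertices in a set $A$ independently with probability $q=4s/D$. Let $M$ count the vertices outside $A$ with at least $s$ neighbors in $A$. By Chebyshev's inequality, each vertex is counted with probability at least $1/4$. Thus $\mathbb E[M-|A|/(8q)]>0$, and we can fix $A$ with $M>|A|/(8q)$. This gives a bundle of $M$ stars whose leaves all lie in $A$.

While some $Q_i$ has trace greater than $\eta$ in the current norm, delete that star. Writing $Q_i$ in an orthonormal basis for that norm, the deletion multiplies the determinant of the form $\|\cdot\|_{\mathcal B}^2$ by

$$\det(I-Q_i)\le e^{-\operatorname{tr}Q_i}\le e^{-\eta}.$$

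In standard coordinates, $\sum_iQ_i$ initially has rank at most $r(|A|+1)\le2r|A|$ and eigenvalues at most $n^2$. So the determinant can decrease in total by a factor of at most $(2n^8)^{2r|A|}$. There are therefore at most $18r|A|\log n/\eta<M$ deletions. A balanced bundle survives, which is a contradiction. ∎

*Proof of Theorem 1.* Apply Lemma 5 with $s=N\lceil160\log n\rceil$ and $\eta=\eta_0/\log^2n$, where $\eta_0$ is a small constant chosen at the end. Then $D=O(\log^4n/\eta_0)$. The partition depends only on $G$. In the rest of this proof, the constants $c,C$ do not depend on $\eta_0$.

*Step 1: bundles.* Split the leaves of each star into $s/N$ fixed tuples. By Hoeffding's inequality, at least half of these tuples lie in $\mathcal Y$, except with probability $n^{-20}$ per star. Fix a bundle $\mathcal B$. Condition on the qualities of its leaves, and assume this event holds for each of its stars. For $\theta\in\mathcal V$ define

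$$\Phi_i(\theta)^2=\min_{u\in\mathcal U}\sum_{j\in A_i}\Delta(z_i-z_j;\,u-v_j,\,\nu)^2,\qquad v_j=h_j-\bar h_i\in\mathcal U .$$

These functions are independent, because $\Phi_i$ is now random only through $z_i$. The first two hypotheses of Lemma 4 follow from the Lipschitz property of $\Delta$.

For the third hypothesis, choose a tuple $T$ uniformly among those of the star that lie in $\mathcal Y$, and independently a uniform leaf $j$. For any nonnegative numbers $(t_l)_{l\in A_i}$, the average of $t_j+\sum_{l\in T}t_l$ is at most $\frac{2N+1}{s}\sum_{l\in A_i}t_l$. Apply (6) to each pair $(j,T)$, with $j$ as the index $0$. If $T_1$ is the first leaf of $T$, we obtain

$$\mathbb E\,\Phi_i(\theta)^2\ge cs\,\operatorname{avg}_{j,T}\big(|v_j-v_{T_1}|^2+|\nu|^2\big)\ge c\,Q_i(\theta).$$

The last step uses $\sum_{j\in A_i}v_j=0$.

Taking $u=h_i-\bar h_i$ shows that $\Phi_i^2$ is at most the sum of $\Delta_e^2$ over the star. By (3), $\|\theta\|_{\mathcal B}^2\le\sum_iQ_i(\theta)+n^{-4}\|\theta\|^2$. So if $C_2\eta_0\le c_2/2$, Lemma 4 with the norm $\|\cdot\|_{\mathcal B}$ gives, for all $\theta\in\mathcal V$,

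$$\sum_{i\in\mathcal B}Q_i(\theta)\le C\Big(\sum_{e\in\mathcal B}\Delta_e(\theta)^2+n^{-4}\|\theta\|^2+n^{-30}\Big).$$

It remains to control the centers. Summing (5) over the tuples in $\mathcal Y$ gives

$$cs\,|h_i-\bar h_i|^2\le\sum_{j\in A_i}\Delta(z_i-z_j;h_i-\bar h_i,0)^2\le2\sum_{j\in A_i}\Delta_{(i,j)}(\theta)^2+CQ_i(\theta).$$

Since $\sum_{j\in A_i}|\theta_{(i,j)}|^2=Q_i(\theta)+s|h_i-\bar h_i|^2$, we conclude that

$$\sum_{e\in\mathcal B}|\theta_e|^2\le C\Big(\sum_{e\in\mathcal B}\Delta_e(\theta)^2+n^{-4}\|\theta\|^2+n^{-30}\Big).\tag{8}$$

*Step 2: the remainder.* Let $\mathcal R$ be the oriented remainder. For $U\subseteq V$, let $\mathcal R_U$ consist of its arcs from $U$ to $V\setminus U$. Condition on the qualities outside $U$. For $i\in U$, redefine $Q_i(\theta)$ and $\Phi_i(\theta)^2$ as the sums of $|\theta_e|^2$ and of $\Delta_e(\theta)^2$, respectively, over the arcs of $\mathcal R_U$ leaving $i$.

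The $\Phi_i$ are independent, and they satisfy the hypotheses of Lemma 4 by (7). With respect to the norm $\|\cdot\|$ on $\mathcal S$, the form $|\theta_e|^2$ has trace at most $r\Omega_e+r/m\le2r\Omega_E$. Hence $Q_i$ has trace at most $2rD\Omega_E$. This is at most $\eta$ by Assumption 2, once $c_0$ is small in terms of $\eta_0$. So for each $U$, except with probability $n^{-20}$,

$$\sum_{e\in\mathcal R_U}|\theta_e|^2\le C\Big(\sum_{e\in\mathcal R}\Delta_e(\theta)^2+\eta_0\|\theta\|^2+n^{-30}\Big)\quad\text{for all }\theta\in\mathcal V.\tag{9}$$

By Markov's inequality, with probability $1-8n^{-20}$ this holds for at least $7/8$ of all sets $U$. Each arc belongs to $\mathcal R_U$ for a quarter of all $U$, and hence for at least an eighth of the successful ones. Averaging over those sets gives (9) with $\mathcal R$ in place of $\mathcal R_U$.

*Step 3: summation.* There are at most $n^2$ stars and at most $n^2$ bundles, so all these events hold together with probability at least $1-n^{-10}$. Write $\Delta(\theta)=(\Delta_e(\theta))_{e\in E}$. Adding (8) over the bundles to the bound for the remainder gives

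$$\|\theta\|^2\le C\big(|\Delta(\theta)|^2+(\eta_0+n^{-2})\|\theta\|^2+n^{-28}\big).$$

Now choose $\eta_0$ small. Then $|\Delta(\theta)|\ge c\|\theta\|$ for every $\theta\in\mathcal V$ with $\|\theta\|\ge n^{-5}$.

For smaller $\theta$, let $J$ be the derivative of $\theta\mapsto\Delta(\theta)$ at $0$. Taylor's theorem gives $|\Delta(\theta)-J\theta|\le C\|\theta\|^2$. Every $\theta\in\mathcal S$ of norm $n^{-5}$ lies in $\mathcal V$, so by homogeneity

$$|J\theta|\ge c\|\theta\|\quad\text{for all }\theta\in\mathcal S.\tag{10}$$

The same Taylor bound now gives $|\Delta(\theta)|\ge c\|\theta\|$ for $\|\theta\|<n^{-5}$. ∎

## 3. Proof of the estimator performance (Theorem 2)

The qualities are now fixed and satisfy (2). Letting $\theta\to0$ in (2) shows that they also satisfy (10). Let $\xi_e=F_e-p_e$. These variables are independent, bounded by one, and subgaussian with variance proxy $1/(4k)$. Let $\hat\theta=(\hat h,\hat\nu)\in\mathcal V$ be the error of the estimator (1).

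**Lemma 6.** *With probability at least $1-e^{-n}$, we have $\|\hat\theta\|^2\le Cn/k$.*

*Proof.* The truth is feasible in (1). Together with (2), this gives

$$c\|\hat\theta\|^2\le|\Delta(\hat\theta)|^2\le2\langle\xi,\Delta(\hat\theta)\rangle.$$

The process $\langle\xi,\Delta(\theta)\rangle$ has subgaussian increments for the metric $C\|\theta-\theta'\|/\sqrt k$, and $\dim\mathcal S<rn$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), with the volume bound on covering numbers, shows that with probability at least $1-2e^{-t^2}$,

$$\sup_{\theta\in\mathcal V,\ \|\theta\|\le\rho}\langle\xi,\Delta(\theta)\rangle\le C\rho\,\frac{\sqrt n+t}{\sqrt k}.$$

Apply this with $\rho_l=2^l\sqrt{n/k}$ and $t^2=n(l+1)$ for every $l\ge1$. The failure probabilities sum to at most $e^{-n}$. If $\rho_{l-1}<\|\hat\theta\|\le\rho_l$, we obtain $2^l\le C\sqrt{l+1}$. So $l$ is bounded by a constant. ∎

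Part (a) follows, because $m|\hat\nu|^2\le\|\hat\theta\|^2$ and

$$\mathrm{Err}(\widehat W)=\frac2{n-1}\sum_i|\hat h_i|^2\le\frac{2\|\hat\theta\|^2}{(n-1)\lambda_2}.$$

For part (b), we compare $\hat\theta$ with the solution of the linearized problem,

$$\theta^\circ=(h^\circ,\nu^\circ)=\arg\min_{\theta\in\mathcal S}|\xi-J\theta|.$$

By (10), $\theta^\circ$ is a linear function of $\xi$ with operator norm at most $C$. So for any linear functional $\ell$ on $\mathcal S$, the variable $\ell(\theta^\circ)$ is subgaussian with variance proxy $C\|\ell\|^2/k$. By (3) and a union bound, with probability $1-n^{-10}$,

$$|h_i^\circ-h_j^\circ|^2\le\frac{C\Omega_{ij}\log n}k,\qquad|\nu^\circ|^2\le\frac{C\log n}{km},\qquad|\theta^\circ_e|^2\le\frac{C\Omega_E\log n}k\tag{11}$$

for all pairs and all edges. Moreover, $|h_i^\circ-h_j^\circ|^2$ has subexponential norm at most $C\Omega_{ij}/k$. By the triangle inequality for that norm, with probability $1-\delta$,

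$$\operatorname{avg}_{i\ne j}|h_i^\circ-h_j^\circ|^2\le\frac{C\Omega_{\rm avg}}k\log\frac2\delta.\tag{12}$$

**Lemma 7.** *If $k\ge Cn\Omega_E$, then with probability at least $1-n^{-9}$, (11) holds and*

$$\|\hat\theta-\theta^\circ\|^2\le\frac{Cn\Omega_E\log n}{k^2}.$$

*Proof.* Let $\mu=\max_e|\hat\theta_e|$. Lemma 6 and (3) give $\mu^2\le Cn\Omega_E/k$. So $\mu$ is below any prescribed constant if the constant in the hypothesis is large. Then no inequality constraint in (1) is active, and the derivative of the objective along $\mathcal S$ vanishes at $\hat\theta$.

Let $H_e$ be the Hessian of $\Delta_e$, as a function of $\theta_e$, at $0$. Expand the stationarity condition, using $|\xi_e|\le1$. For every $v\in\mathcal S$ this gives

$$\langle J\hat\theta-\xi,Jv\rangle=\sum_e\xi_e\,v_e^TH_e\hat\theta_e+O\Big(\sum_e|\hat\theta_e|^2|v_e|\Big).\tag{13}$$

The last term is $O(\mu\|\hat\theta\|\|v\|)$.

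To bound the first sum, let $P_e$ be the map $\theta\mapsto\theta_e$. Then $\sum_eP_e^*P_e=I$ and $\|P_e\|^2\le\Omega_E$, so

$$\sum_e(P_e^*H_eP_e)^2\preceq C\Omega_EI.$$

The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) concerns independent, centered, symmetric matrices $X_l$ of order $n'$ with $X_l^2\preceq A_l^2$. It gives

$$P\Big(\big\|\textstyle\sum_l X_l\big\|\ge t\Big)\le2n'\exp\Big(-\frac{t^2}{8\|\sum_l A_l^2\|}\Big).$$

Apply it to the $km$ individual votes. With probability $1-n^{-10}$,

$$\Big\|\sum_e\xi_eP_e^*H_eP_e\Big\|\le C\zeta,\qquad\zeta:=\sqrt{\frac{\Omega_E\log n}k}.$$

Now take $v=\hat\theta-\theta^\circ$. The left side of (13) equals $|Jv|^2\ge c\|v\|^2$. Hence $\|v\|\le C(\zeta+\mu)\sqrt{n/k}$. By (3) and (11), $\mu\le C\zeta+\sqrt{\Omega_E}\,\|v\|$. Therefore

$$\|v\|\le C\zeta\sqrt{\frac nk}+C\sqrt{\frac{n\Omega_E}k}\,\|v\|.$$

The last coefficient is at most $1/2$ by hypothesis, and the lemma follows. ∎

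By (3) and Lemma 7,

$$d_{ij}(\widehat W)^2\le2|h_i^\circ-h_j^\circ|^2+C\,\Omega_{ij}\frac{n\Omega_E\log n}{k^2}.$$

The same bound holds for $|\hat\nu|^2$, with $\nu^\circ$ in place of $h_i^\circ-h_j^\circ$ and $1/m$ in place of $\Omega_{ij}$. Combining these bounds with (11) and (12) proves Theorem 2(b). ∎

## 4. Conclusion

The resistance law does not require a homogeneous population. Once the edges have small resistance, anonymous votes determine every type, and for large $k$ the optimal squared error is of order $\Omega_{\rm avg}/k$. The logistic form was used only in Lemmas 1–3. The remaining argument for the upper bounds applies to any smooth model of trait differences that satisfies (5)–(7).

Three questions remain open. The first is whether a polynomial-time estimator attains these rates on all graphs satisfying Assumption 2. The second is whether $\log^6n$ can be replaced by $\log n$. The third is how the constants grow with the number of types.

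## References

- Aiyer, S. and Shao, H. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- Bochnak, J., Coste, M. and Roy, M.-F. *Real Algebraic Geometry.* Springer, 1998.
- Chen, Y. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
- Chierichetti, F., Kumar, R. and Tomkins, A. Learning a mixture of two multinomial logits. ICML, 2018.
- Cohen, M., Musco, C. and Pachocki, J. Online row sampling. APPROX, 2016.
- Han, R., Luo, Y. and Xu, Y. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.
- Hendrickx, J., Olshevsky, A. and Saligrama, V. Graph resistance and learning from pairwise comparisons. ICML, 2019.
- Hendrickx, J., Olshevsky, A. and Saligrama, V. Minimax rate for learning from pairwise comparisons in the BTL model. ICML, 2020.
- Jambulapati, A., Lee, J., Liu, Y. and Sidford, A. Sparsifying generalized linear models. STOC, 2024.
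- Mendelson, S. Learning without concentration. *J. ACM*, 2015.
- Negahban, S., Oh, S. and Shah, D. Rank Centrality: ranking from pairwise comparisons. *Operations Research*, 2016.
- Oh, S. and Shah, D. Learning mixed multinomial logit model from ordinal data. NeurIPS, 2014.
- Pajor, A. and Tomczak-Jaegermann, N. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.
- Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
- Shah, N., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.
- Spielman, D. and Srivastava, N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
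- Vershynin, R. *High-Dimensional Probability.* Cambridge University Press, 2018.
- Wu, R., Xu, J., Srikant, R., Massoulié, L., Lelarge, M. and Hajek, B. Clustering and inference from pairwise comparisons. SIGMETRICS, 2015.
- Yang, Y. and Ma, C. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
- Zhang, X., Zhang, X., Loh, P.-L. and Liang, Y. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.
- Zhao, Z., Piech, P. and Xia, L. Learning mixtures of Plackett-Luce models. ICML, 2016.

## A. Supplementary Information: proof of Theorem 3

Fix $i\ne j$ and let $t=\sqrt{\Omega_{ij}/k}$. Let $h$ shift the log-qualities of type 1 by

$$\phi=\frac{t}{\Omega_{ij}}L^\dagger(\mathbf e_i-\mathbf e_j),$$

leaving the other types unchanged. Then $\phi_i-\phi_j=t$, $\phi^TL\phi=1/k$ and $|\phi|^2\le1/(k\lambda_2)$.

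Let $P$ be the joint law of $(z,\text{votes})$, and let $P'$ be the law of $(z-h,\text{votes})$. Under $P'$, given that the first coordinate is $z$, the votes are generated from $z+h$.

The Kullback-Leibler divergence between Bernoulli laws with parameters $\sigma(x)$ and $\sigma(x+u)$ is at most $u^2/8$. By convexity of the divergence, the laws of the votes under $z$ and $z+h$ have divergence at most $k\phi^TL\phi/8=1/8$. By Pinsker's inequality, they are within $1/4$ in total variation.

The laws of $z$ and $z-h$ are also within $1/4$ for large $k$, because translation is continuous in $L^1$. Under the Fisher information bound, their distance is at most $\frac12\sqrt{I_0}\,|\phi|$, so $k\ge4I_0/\lambda_2$ suffices. In either case $\|P-P'\|_{\rm TV}\le1/2$.

Let $T=\log(\widehat W_i^1/\widehat W_j^1)$ and $\ell(z)=z_{i1}-z_{j1}$. The events

$$A=\{|T-\ell(z)|<t/2\},\qquad A'=\{|T-\ell(z)-t|<t/2\}$$

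are disjoint, and $P(A)=P'(A')$. Hence $2P(A)\le1+1/2$, which proves the first claim.

For the second claim, give each pair a weight proportional to $\Omega_{ij}$, with total weight one. The pairs satisfying $d_{ij}^2\ge\Omega_{ij}/(4k)$ have expected total weight at least $1/4$. So their weight is at least $1/8$ with probability at least $1/7$. On that event, $\mathrm{Err}\ge\Omega_{\rm avg}/(32k)$. ∎

## B. Supplementary Information: the role of the assumptions

*Some nondegeneracy of the qualities is needed.* If all $z_i$ are equal, every win probability is $1/2$ whatever the proportions are. So (2) fails.

*The proportions must be distinct.* Let $G$ consist of two large cliques sharing one vertex, so that Assumption 2 holds. Normalize every type to have quality one at the shared vertex. If $\pi_1=\pi_2$, exchanging the first two types on one clique changes no win probability.

*High connectivity cannot replace Assumption 2.* Let $e=(i,j)$ be an edge and let $\phi=L^\dagger(\mathbf e_i-\mathbf e_j)$. Choose a unit vector $u$ orthogonal to $\nabla\kappa_\pi(z_i-z_j)$, and put $h_l=\phi_lu$ and $\nu=0$. The edge $e$ contributes nothing to $J\theta$, so

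$$\|\theta\|^2=\Omega_e,\qquad|h_i-h_j|=\Omega_e,\qquad|J\theta|^2\le C\,\Omega_e(1-\Omega_e).$$

Thus (2) forces $1-\Omega_e\ge c$ for every edge. Moreover, the Cramér-Rao bound for $u\cdot(z_i-z_j)$ is at least

$$\frac ck\cdot\frac{\Omega_e}{1-\Omega_e},$$

and the last fraction is the resistance between $i$ and $j$ in $G-e$. For example, place the items on a line, join those within distance $n^{1/4}$, and add one edge between the two ends. This graph has connectivity of order $n^{1/4}$, yet $\Omega_e\to1$ for the added edge.

*The exponent 6 cannot be lowered below 1.* Take a discrete torus with equal side lengths and degree $d=o(\log n)$. Foster's identity and symmetry give $\Omega_E\le2/d$. Let the $z_i$ be uniform on $[0,\beta]^r$. At least $n/(d^2+1)$ vertices have pairwise disjoint neighborhoods. So with probability tending to one, some vertex has all its neighbors' log-qualities within $o(1)$ of a single point $y$. Moving that vertex $i$ orthogonally to $\nabla\kappa_\pi(z_i-y)$ gives $|J\theta|=o(\|\theta\|)$. Hence (2) fails for every fixed $c$.
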